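# Accelerating Muon with Per-Class Proxies: Dimension-Free Rates for the Spectral Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable multiclass data, Spectral Descent and Muon approach the maximum spectral-norm margin with a guarantee of order $t^{-1/2}$. Standard accelerated methods give order $1/t$, but lose a factor $\sqrt{\min\{k,d\}}$ for $k$ classes and $d$ features. We show that this loss can be avoided. Our method takes the per-class proxy functions that Fan, Schmidt and Thrampoulidis introduced as a proof device, and appends them to the momentum matrix before it is orthogonalized. With one gradient and one orthogonalization per iteration, it attains margin gap $O(\log(nk)/t)$ on $n$ points. With weight decay, it minimizes cross-entropy over a spectral ball at rate $O(\log k/t^2)$, which is impossible for general smooth convex functions in high dimension. Both results extend to all Schatten and entry-wise $p$-norms with $p\ge2$. For the spectral norm, the margin rate is optimal up to the logarithm among first-order methods that treat classes and features symmetrically. The lower bound holds even at constant margin, where the Frobenius norm admits a $\tilde O(1/t^2)$ rate.

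## 1 Introduction

Optimizers that treat weights as matrices have become serious competitors to Adam for training language models. The best known is Muon [9], which replaces a momentum matrix $U\Sigma V^\top$ by its polar factor $UV^\top$. Without momentum, this is normalized steepest descent in the spectral norm, or Spectral-GD [1].

Fan, Schmidt and Thrampoulidis [5] proved that both algorithms maximize the spectral-norm margin of a linear multiclass classifier. Their rates have order $t^{-1/2}$ and no polynomial dependence on the number of classes $k$. To obtain this for Muon, they split a proxy for the loss into per-class pieces $\mathcal G_c+\mathcal Q_c$ and control each row of the momentum by its own piece. These pieces appear only in the analysis.

For the Frobenius norm, a suitable momentum improves the margin rate substantially [7]. For the spectral norm, the usual acceleration arguments pay for the Frobenius radius $\sqrt{\min\{k,d\}}$ of the unit ball. For general smooth objectives, dimension-free acceleration on this ball is impossible [6]. The per-class proxies, however, carry curvature information that a general objective does not supply, and a forward pass already computes them. This suggests a question:

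> *If Muon is allowed to **use the per-class proxies**, can it be **accelerated** without paying for the number of classes?*

**Table 1.** Spectral-margin gap after $t$ iterations on bounded data. Each listed algorithm uses $O(1)$ passes over the data and $O(1)$ SVDs per iteration.

| Method | Reference | Rate |
|---|---|---|
| Spectral-GD | [5] | $O\big((\log t+n)/\sqrt t\big)$ |
| Muon | [5] | $O\big((d\log t+dn)/\sqrt t\big)$ |
| Mirror-prox | follows from [12] | $O\big(\sqrt{\min\{k,d\}\log(nk)}/t\big)$ |
| **Proxy-Muon** | Theorem 1 | $O\big(\log(nk)/t\big)$ |
| Any symmetric method, worst case | Theorem 3 | $\Omega(1/t)$ |

We answer the question affirmatively.

1. We introduce Proxy-Muon and prove the margin rate in Table 1. The method uses the multiclass exponential loss and a constant step size. It needs no projection, and no knowledge of the margin or the horizon. The key observation is that appending a positive semidefinite matrix $D$ to the momentum makes orthogonalization as stable as a proximal step in the metric $D$.
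2. With weight decay, the same method minimizes the cross-entropy (CE) loss over a spectral ball at a dimension-free $1/t^2$ rate. Separability is not required.
3. We prove lower bounds for a class of methods that contains zero-initialized gradient descent, Adam, Shampoo, Muon and Proxy-Muon, with arbitrary step sizes and momentum.

## 2 Preliminaries

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Unless stated otherwise, $\|\cdot\|$ is a Schatten $p$-norm with $p\in[2,\infty]$. Its dual $\|\cdot\|_*$ is the Schatten $q$-norm, where $1/p+1/q=1$. The spectral norm is $\|\cdot\|_{\rm op}\le\|\cdot\|$. For $P\succeq0$, let $|E|_P^2=\operatorname{tr}(E^\top PE)$. Horizontal concatenation is written $[\Delta,Z]$, so that $|[\Delta,Z]|_P^2=|\Delta|_P^2+|Z|_P^2$.

For a truncated SVD $X=\sum_i\sigma_iu_iv_i^\top$, the steepest direction is
$$\operatorname{Orth}(X)=\sum_i\big(\sigma_i/\|X\|_*\big)^{q-1}u_iv_i^\top .$$
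It has norm at most one and satisfies $\langle X,\operatorname{Orth}(X)\rangle=\|X\|_*$. For $p=\infty$ it is the polar factor.

**Setup.** The data are $h_i\in\mathbb R^d$ with labels $y_i\in[k]$, for $i\in[n]$ and $k\ge2$. Let $A_{ic}=(e_{y_i}-e_c)h_i^\top$. The unnormalized margin of $W\in\mathbb R^{k\times d}$ and the maximum margin are
$$\mu(W)=\min_{i,\;c\ne y_i}\langle A_{ic},W\rangle,\qquad \gamma=\max_{\|W\|\le1}\mu(W).$$
For class offsets $b\in\mathbb R^k$, set $\ell_{ic}=\langle A_{ic},W\rangle-b_{y_i}-b_c$. The CE loss and the logarithm of the exponential loss are
$$\mathcal L(W,b)=\frac1n\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-\ell_{ic}}\Big),\qquad \mathcal E(W,b)=\log\sum_i\sum_{c\ne y_i}e^{-\ell_{ic}} .$$
We omit $b$ when it is zero. If $s_{ic}$ denotes the softmax probability of class $c$ on point $i$, then
$$\frac{\partial\mathcal L}{\partial b_c}=\frac1n\sum_{i:y_i=c}(1-s_{iy_i})+\frac1n\sum_{i:y_i\ne c}s_{ic}=\mathcal G_c+\mathcal Q_c .$$
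Thus the per-class proxies of [5] form the gradient with respect to the offsets.

**Optimization Method.** Throughout, $\lambda=1/20$. Let $B$ bound the data as in Assumption 1 below, and let $\eta=\lambda/(2B)$. Starting with all variables at zero, *Proxy-Muon* iterates
$$
\begin{aligned}
(G_t,D_t)&=\big(-\nabla_W\mathcal E,\ \tfrac12\operatorname{diag}(\nabla_b\mathcal E)\big)\quad\text{at}\quad\big(W_{t-1}+\eta\Delta_{t-1},\ \tfrac\lambda2\operatorname{diag}(Z_{t-1})\big),\\
M_t&=M_{t-1}+\eta G_t,\\
[\Delta_t,Z_t]&=\operatorname{Orth}\big([M_t,\lambda D_t]\big),\\
W_t&=W_{t-1}+\eta\Delta_t .
\end{aligned}\tag{1}
$$
In the spectral case,
$$\Delta_t=(M_tM_t^\top+\lambda^2D_t^2)^{-1/2}M_t .$$
This is a Muon step with look-ahead and accumulated momentum, in which each class is damped by its current proxy. The $k$ extra columns $Z_t$ of the polar factor supply the next offsets.

**Assumptions.** We use the following two conditions.

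**Assumption 1.** $\|h_i\|_2\le B$ for all $i$. For entry-wise norms we assume $\|h_i\|_1\le B$, as in [5].

**Assumption 2.** The data are separable: $\gamma>0$.

## 3 A Unified Framework with Per-Class Proxies

Evaluating the gradient at a look-ahead point leaves an error that is quadratic in $\Delta_t-\Delta_{t-1}$. We first bound this error in the metric $D_t$, which has trace at most one. We then show that orthogonalization produces a negative term in essentially the same metric.

**A common form for the losses.** Let $J$ be a finite set partitioned into groups $J_1,\dots,J_N$. For $\ell\in\mathbb R^J$, define
$$F(\ell)=\frac1N\sum_{g=1}^N\log\sum_{j\in J_g}e^{-\ell_j},\qquad \pi(\ell)=-\nabla F(\ell).$$
The function $F$ is convex. Since $\pi(\ell)$ is a probability vector, $F$ is $1$-Lipschitz in $\ell_\infty$.

Given matrices $(A_j)_{j\in J}$, write $\mathcal AW=(\langle A_j,W\rangle)_j$ and $f(W)=F(\mathcal AW)$.

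- One group containing all pairs $(i,c)$ with $c\neq y_i$ gives $f=\mathcal E$ and $F(0)\le\log(nk)$.
- The groups $J_i=\{i\}\times[k]$, with $A_{iy_i}=0$, give $f=\mathcal L$ and $F(0)=\log k$.

**Proxies and the second-order term.** We call matrices $P_j\succeq0$ *$R$-majorants* of $(A_j)$ if
$$\operatorname{tr}P_j\le1\quad\text{and}\quad|\langle A_j,E\rangle|\le R\,|E|_{P_j}\quad\text{for all }E.\tag{2}$$
The trace bound and Cauchy–Schwarz also give
$$|E|_{P_j}\le\|E\|_{\rm op},\qquad|\langle P_j,Z\rangle|=|\langle P_j^{1/2},P_j^{1/2}Z\rangle|\le|Z|_{P_j}.\tag{3}$$
We write $\mathcal PZ=(\langle P_j,Z\rangle)_j$.

**Lemma 1 (Construction of majorants).**

(i) If $\|h_i\|_2\le B$, then $P_{ic}=\frac12(e_{y_i}e_{y_i}^\top+e_ce_c^\top)$ for $c\ne y_i$, together with $P_{iy_i}=0$, are $2B$-majorants of $(A_{ic})$.

(ii) If arbitrary matrices $A_j$ have nuclear norm at most $R$, then $P_j=(A_jA_j^\top)^{1/2}/R$ are $R$-majorants.

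*Proof.* (i) With $E_c$ the $c$-th row of $E$,
$$\langle A_{ic},E\rangle^2\le B^2\|E_{y_i}-E_c\|_2^2\le4B^2|E|_{P_{ic}}^2.$$
(ii) If $A_j=\sum_l\sigma_lu_lv_l^\top$, then
$$\langle A_j,E\rangle^2\le\Big(\sum_l\sigma_l\Big)\sum_l\sigma_l\|E^\top u_l\|_2^2\le R^2|E|_{P_j}^2.$$
The trace bounds are immediate. ∎

**Proxies and orthogonalization.** The spectral ball has flat faces, so a linear function on it need not decrease away from a maximizer. The appended columns force a quadratic decrease in exactly the metric we need.

**Lemma 2 (Curvature from augmentation).** Let $D\succeq0$, $X=[M,\lambda D]$ and $U=\operatorname{Orth}(X)$. For every $U'$ with $\|U'\|\le1$,
$$\langle X,U-U'\rangle\ge\frac\lambda2\,|U-U'|_D^2 .$$

*Proof.* The case $X=0$ is trivial. Otherwise take a truncated SVD of $X$ and set
$$S=\|X\|_*^{q-1}\sum_i\sigma_i^{2-q}u_iu_i^\top .$$
Then $SU=X$. Since $\sigma_i\le\|X\|_*$ and the matrix square root is operator monotone,
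$$S\succeq(XX^\top)^{1/2}=(MM^\top+\lambda^2D^2)^{1/2}\succeq\lambda D .$$
The exponent conjugate to $p/2$ is $q/(2-q)$, and the Schatten norm of $S$ with that exponent equals $\|X\|_*$. Hölder's inequality therefore gives
$$|U'|_S^2=\operatorname{tr}(SU'U'^\top)\le\|X\|_*=\langle X,U\rangle.$$
Hence
$$\lambda|U-U'|_D^2\le|U-U'|_S^2=\langle X,U\rangle-2\langle X,U'\rangle+|U'|_S^2\le2\langle X,U-U'\rangle.\qquad∎$$

**The general method.** Fix a radius $\rho\in(0,\infty]$, with $1/\infty=0$, and set
$$\omega=\frac{\lambda}{2R\rho},\qquad a_t=(1+\omega t)^2,\qquad\alpha_t=\frac\lambda R\Big(1+\omega\big(t-\tfrac12\big)\Big),\qquad\eta_t=\frac{\alpha_t}{a_t}.$$
These parameters satisfy
$$a_0=1,\qquad a_t-a_{t-1}=\frac{\alpha_t}{\rho},\qquad1-\frac{\eta_t}{\rho}=\frac{a_{t-1}}{a_t},\qquad R\eta_t\le\frac{\lambda}{\sqrt{a_t}} .\tag{4}$$
Starting with all variables at zero, *proxy-damped descent* (PDD) iterates
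$$
\begin{aligned}
\tilde\ell_t&=\mathcal A\big((1-\eta_t/\rho)W_{t-1}+\eta_t\Delta_{t-1}\big)-(\lambda/a_t)\,\mathcal PZ_{t-1},\\
\pi_t&=\pi(\tilde\ell_t),\qquad G_t=\textstyle\sum_j\pi_{t,j}A_j,\qquad D_t=\sum_j\pi_{t,j}P_j,\\
M_t&=M_{t-1}+\alpha_tG_t,\\
U_t&=[\Delta_t,Z_t]=\operatorname{Orth}\big([M_t,\lambda D_t]\big),\\
W_t&=(1-\eta_t/\rho)W_{t-1}+\eta_t\Delta_t .
\end{aligned}\tag{5}
$$
Both blocks of $U_t$ have norm at most one, so $\|W_t\|\le\rho$. With $f=\mathcal E$, $\rho=\infty$ and the majorants of Lemma 1(i), the method is exactly (1).

For entry-wise $p$-norms, identify each $k\times d$ matrix with the $kd\times kd$ diagonal matrix of its entries, and apply Lemma 1(ii) with $R=2B$. All of $M_t,D_t,\Delta_t,Z_t,W_t$ remain diagonal, so the Schatten norm is the entry-wise norm and no SVD is needed. For the max-norm, the update is $\Delta_t=M_t/\sqrt{M_t^2+\lambda^2D_t^2}$ entry by entry, with $0/0=0$.

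Both of our upper bounds follow from one inequality, proved in App. A.

**Lemma 3 (Main inequality).** Let $H_s=F(\tilde\ell_s)+\langle\pi_s,\tilde\ell_s\rangle$. For any $R$-majorants and all $t\ge1$, PDD satisfies
$$a_tf(W_t)+\|M_t\|_*\le F(0)+\frac15+\frac1\rho\sum_{s=1}^t\alpha_sH_s .$$

The offsets have a specific role in the proof. Because the damping changes over time, Lemma 2 leaves a first-order term $-\lambda\langle D_{t-1},Z_t-Z_{t-1}\rangle$ that does not telescope. The offsets add $\lambda\langle D_t,Z_t-Z_{t-1}\rangle$ to the change in the loss. The sum of these two terms is second order and can be absorbed.

## 4 Implicit Bias of Proxy-Damped Descent

**Unnormalized Margin.** Without weight decay, the right-hand side of Lemma 3 is constant. Separability forces $\|M_t\|_*$ to grow linearly, so $\mathcal E(W_t)$ must decrease linearly.

**Lemma 4.** Under Assumption 1, PDD with $f=\mathcal E$, $\rho=\infty$ and $R=2B$ satisfies
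$$\mu(W_t)\ge\frac{\gamma t}{40B}-\log(nk)-\frac15,\qquad\|W_t\|\le\frac t{40B}.$$

*Proof.* Here $a_t=1$ and $\alpha_t=\eta_t=\eta=1/(40B)$, which gives the norm bound. Let $W^\star$ attain $\gamma$. Each $G_s$ is a convex combination of the $A_{ic}$ with $c\ne y_i$, so
$$\|M_t\|_*\ge\langle M_t,W^\star\rangle\ge\gamma\eta t.$$
Substitute this and $\mathcal E(W_t)\ge-\mu(W_t)$ into Lemma 3. ∎

**Margin Convergence.** Once the lower bound in Lemma 4 is positive, we divide it by the norm bound.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\|\cdot\|$ be any Schatten or entry-wise $p$-norm with $2\le p\le\infty$. Run PDD with $f=\mathcal E$, $\rho=\infty$ and $R=2B$. For every $t\ge40B(\log(nk)+1)/\gamma$, the iterate $W_t$ separates the data and
$$\gamma-\frac{\mu(W_t)}{\|W_t\|}\le\frac{40B\,(\log(nk)+1)}{t}.$$

**Remark 1.** For the spectral norm, the earlier rates in Table 1 require order $\varepsilon^{-2}$ or $\sqrt{\min\{k,d\}}/\varepsilon$ iterations to guarantee gap $\varepsilon$. To our knowledge, Theorem 1 is the first $1/\varepsilon$ bound with only logarithmic dependence on the problem size. For the max-norm it recovers the rate of Sherman [15]. For $p=2$, the faster rate of [7] is available.

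**Remark 2 (Matrix inputs).** By Lemma 1(ii), the same proof applies to any $n$ constraint matrices $A_j$ of nuclear norm at most $R$, and gives gap $20R(\log n+1)/t$. This includes binary classification with matrix-valued inputs, as studied in [2, 19].

## 5 Proxy-Damped Descent with Weight Decay

A finite $\rho$ in (5) is decoupled weight decay. We now apply the method to the CE loss, with no separability assumption.

**Theorem 2.** Suppose Assumption 1 holds, and let the norm be as in Theorem 1. For $\rho<\infty$, PDD with $f=\mathcal L$ and $R=2B$ satisfies $\|W_t\|\le\rho$ and
$$\mathcal L(W_t)-\min_{\|W\|\le\rho}\mathcal L(W)\le\frac{\log k+1/5}{\big(1+t/(80B\rho)\big)^2}=O\Big(\frac{B^2\rho^2\log k}{t^2}\Big).$$

*Proof.* Let $\|W\|\le\rho$. Convexity of $F$ gives $H_s\le\mathcal L(W)+\langle G_s,W\rangle$. By (4),
$$\frac1\rho\sum_{s=1}^t\alpha_sH_s\le(a_t-1)\mathcal L(W)+\langle M_t,W/\rho\rangle\le a_t\mathcal L(W)+\|M_t\|_*,$$
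where the last step uses $\mathcal L\ge0$. Lemma 3 then yields $a_t\big(\mathcal L(W_t)-\mathcal L(W)\big)\le\log k+1/5$. Finally, $\omega=1/(80B\rho)$. ∎

**Remark 3.** Spectral descent with weight decay is the conditional gradient method on the spectral ball [13], whose standard rate is $O(1/t)$. Guzmán and Nemirovski [6] showed that this rate is optimal, up to logarithms, for general smooth convex functions on high-dimensional spectral balls. Softmax regression escapes their bound because its local curvature is dominated by a diagonal matrix of bounded trace that the algorithm can observe.

## 6 Lower Bounds for Symmetric Methods

In this section, $\|\cdot\|$ is the spectral norm.

**Oracle.** Fix a differentiable function $\varphi:\mathbb R^{k-1}\to\mathbb R$ that is symmetric in its arguments. A query $(W,b)$ returns the value of
$$L(W,b)=\sum_i\varphi\big((\ell_{ic})_{c\ne y_i}\big)$$
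and its gradients in $W$ and $b$. This covers the CE, exponential and PairLogLoss objectives of [5], together with their per-class proxies.

**Symmetric methods.** A *relabeling* consists of a permutation matrix $\Pi$ on the classes and a signed permutation matrix $Q$ on the features. It acts on queries and gradients by $(W,b)\mapsto(\Pi WQ^\top,\Pi b)$ and leaves loss values unchanged.

A method is *symmetric* if each query, and the final output, is a deterministic function of the previous answers that commutes with every relabeling. There is no restriction on memory or computation. When started at zero, gradient descent, SignGD, Adam, Shampoo, Muon (with truncated SVD or Newton–Schulz) and Proxy-Muon are all symmetric. This remains true with arbitrary step sizes, momentum and weight decay.

**Theorem 3.** Let $T\ge1$ and $r=4T+2$. There are two separable datasets with $n,k,d\le8r$ and $\|h_i\|_2\le\sqrt3$ such that the output $\widehat W$ of every symmetric method with $T$ queries satisfies the following.

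(i) The first dataset has $\gamma\ge1/(\sqrt2r)$, but at least half of its points have non-positive margin under $\widehat W$.

(ii) The second dataset has $\gamma\ge\frac12+\frac1{8r}$, but $\mu(\widehat W)\le\frac12\|\widehat W\|$.

(iii) On the first dataset, with $\rho=\sqrt2\,r\log(8k)$,
$$\mathcal L(\widehat W)-\min_{\|W\|\le\rho}\mathcal L(W)\ge\frac15.$$

The proof is in App. B. It arranges blocks of classes along a chain. A good classifier must give neighboring blocks different weights, but each query distinguishes only one more block at each end.

**Remark 4.** Part (i) shows that the separation time $B/\gamma$ of Theorem 1 is optimal up to the logarithm. Part (ii) does the same for the $1/t$ gap. Since $\gamma\geq 1/2$ there, the Frobenius rate $\tilde O(1/(\gamma t^2))$ of [7] has no dimension-free spectral analogue in this class. Part (iii) matches Theorem 2 up to logarithms at the stated radius.

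## 7 Related Works

Soudry et al. [17] established the max-margin bias of gradient descent. Faster margin rates came from normalized steps [11] and then from momentum, with Ji, Srebro and Telgarsky [7] reaching $\tilde O(1/t^2)$ in the Euclidean geometry. Wang et al. [18] derived accelerated steepest descent rates for strongly convex geometries from two-player games. Fan et al. [5] treated the spectral norm and introduced the proxies we use. Their results have since been extended to mini-batches [10] and to homogeneous networks [20].

Our closest technical predecessor is Sherman's area convexity [15], which overcame the analogous barrier for $\ell_\infty$ boxes. The idea of regularizing one player with weights that depend on the other player's current distribution is his, and our offsets correspond to the coupling term in his regularizer. Cohen, Sidford and Tian [3] gave an extragradient analysis. Jambulapati and Tian [8] simplified the subproblems and replaced the simplex by a spectraplex, keeping the box on the other side. Here it is the box that becomes a matrix ball.

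A direct transfer of Sherman's regularizer would require minimizing a $D$-weighted quadratic over the spectral ball, for which we know no closed form. Lemma 2 replaces that subproblem by one polar factor. The look-ahead and the increasing weights are standard in optimistic game dynamics [14, 21].

Among variants of Muon, Shulgin et al. [16] study the polar map with scalar damping, and Du and Su [4] precondition with input statistics. Our damping acts on the classes and follows the current softmax weights. Our lower bound adapts the chain constructions of convex optimization [22], using indistinguishable coordinates in place of coordinates that remain zero.

## 8 Conclusion

Used as damping, the per-class proxies give a Muon-type method a spectral-margin rate of $O(\log(nk)/t)$ and a constrained CE rate of $O(\log k/t^2)$, with one orthogonalization per step. The results are theoretical and assume full gradients and exact orthogonalization. The margin theorem uses the exponential loss. The lower bound does not cover random initialization or richer access to the data.

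We have not shown that the damping or the offsets are necessary. Whether some tuning of unmodified Muon achieves the same worst-case rate remains open, as does the optimal exponent for $2<p<\infty$.

## A Proof of the Main Inequality

**Proof Overview.** We track the loss at the shifted margins together with $\langle M_t,\Delta_t\rangle$. The gradient terms in their increments cancel. Lemma 2 and the following facts about softmax control what remains. Let
$$K(\ell',\ell)=F(\ell')-F(\ell)+\langle\pi(\ell),\ell'-\ell\rangle$$
be the Bregman divergence of $F$.

**Lemma 5 (Facts about softmax).** Let $\ell'=\ell+x$ with $\|x\|_\infty\le\delta$, and write $\pi=\pi(\ell)$ and $\pi'=\pi(\ell')$. Then $\pi'_j\le e^{2\delta}\pi_j$ for all $j$, and
$$\big\|\sqrt\pi-\sqrt{\pi'}\big\|_2^2\le K(\ell',\ell)\le\frac{e^\delta}2\sum_j\pi_jx_j^2 .$$

*Proof.* Each softmax numerator and denominator changes by a factor of at most $e^\delta$, which gives the first claim.

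Direct substitution shows that $K(\ell',\ell)=\sum_j\pi_j\log(\pi_j/\pi'_j)$. The lower bound follows from $\log u\ge2(1-u^{-1/2})$.

For the upper bound, $\log u\le u-1$ gives
$$F(\ell')-F(\ell)=\frac1N\sum_g\log\sum_{j\in J_g}N\pi_je^{-x_j}\le\sum_j\pi_j(e^{-x_j}-1).$$
Now use $e^{-x}-1+x\le e^{|x|}x^2/2$. ∎

*Proof of Lemma 3.* Define
$$\ell_t=\mathcal AW_t-\frac\lambda{a_t}\mathcal PZ_t,\qquad K_t^+=K(\ell_t,\tilde\ell_t),\qquad K_t^-=K(\ell_{t-1},\tilde\ell_t),$$
with $D_0=0$ and $K_0^+=0$. Set
$$u_t=|U_t-U_{t-1}|_{D_{t-1}}^2,\qquad\Psi_t=a_tF(\ell_t)+\langle M_t,\Delta_t\rangle+K_t^+ .$$
In particular, $\Psi_0=F(0)$.

**Stability of the weights.** By (5),
$$\ell_t-\tilde\ell_t=\eta_t\mathcal A(\Delta_t-\Delta_{t-1})-\frac\lambda{a_t}\mathcal P(Z_t-Z_{t-1}).$$
Equations (2)–(4), together with $a_t\ge1$ and $\|U_t-U_{t-1}\|_{\rm op}\le2$, give
$$|(\ell_t-\tilde\ell_t)_j|\le\lambda\sqrt{2/a_t}\;|U_t-U_{t-1}|_{P_j}\le3\lambda .\tag{6}$$
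Since $e^{3\lambda}\le5/4$, Lemma 5 implies
$$a_tK_t^+\le\tfrac54\lambda^2\,|U_t-U_{t-1}|_{D_t}^2 .\tag{7}$$
Next,
$$\tilde\ell_t-\ell_{t-1}=\eta_t\mathcal A\big(\Delta_{t-1}-W_{t-1}/\rho\big)+\lambda\big(a_{t-1}^{-1}-a_t^{-1}\big)\mathcal PZ_{t-1},$$
which has $\ell_\infty$-norm at most $2\lambda+\lambda$. Together with (6), this gives $\|\tilde\ell_t-\tilde\ell_{t-1}\|_\infty\le6\lambda$ for $t\ge2$. As $e^{12\lambda}\le2$, Lemma 5 yields
$$\pi_t\le2\pi_{t-1}\ \text{entry-wise},\qquad D_t\preceq2D_{t-1}\qquad(t\ge2).\tag{8}$$

**Change in the momentum term.** Apply Lemma 2 to $X=[M_{t-1},\lambda D_{t-1}]$ with $U'=U_t$. Using $M_t=M_{t-1}+\alpha_tG_t$, we obtain
$$\langle M_t,\Delta_t\rangle-\langle M_{t-1},\Delta_{t-1}\rangle\le\alpha_t\langle G_t,\Delta_t\rangle-\lambda\langle D_{t-1},Z_t-Z_{t-1}\rangle-\frac\lambda2u_t .\tag{9}$$

**Change in the loss term.** For every $\ell$, we have $F(\ell)=H_t-\langle\pi_t,\ell\rangle+K(\ell,\tilde\ell_t)$. By (4) and (5),
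$$a_t\ell_t-a_{t-1}\ell_{t-1}=\alpha_t\mathcal A\Delta_t-\lambda\mathcal P(Z_t-Z_{t-1}).$$
Therefore
$$
\begin{aligned}
a_tF(\ell_t)-a_{t-1}F(\ell_{t-1})={}&\frac{\alpha_t}\rho H_t-\alpha_t\langle G_t,\Delta_t\rangle+\lambda\langle D_t,Z_t-Z_{t-1}\rangle\\
&+a_tK_t^+-a_{t-1}K_t^- .
\end{aligned}\tag{10}
$$
Let $C_t=\lambda\langle D_t-D_{t-1},Z_t-Z_{t-1}\rangle$. Adding (9) and (10), and using $a_t\ge a_{t-1}\ge1$, gives
$$\Psi_t-\Psi_{t-1}-\frac{\alpha_t}\rho H_t\le C_t+2a_tK_t^+-\frac\lambda2u_t-K_t^--K_{t-1}^+ .\tag{11}$$

**Absorbing the cross term.** Let $t\ge2$ and $z=\mathcal P(Z_t-Z_{t-1})$. By (3) and (8),
$$\sum_j\pi_{t-1,j}z_j^2\le u_t,\qquad\sum_j\pi_{t,j}z_j^2\le2u_t .$$
Lemma 5 and the triangle inequality through $\sqrt{\pi(\ell_{t-1})}$ give
$$\|\sqrt{\pi_t}-\sqrt{\pi_{t-1}}\|_2\le\sqrt{K_t^-}+\sqrt{K_{t-1}^+}.$$
We now apply Cauchy–Schwarz, followed by $xy\le x^2+y^2/4$ twice:
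$$
\begin{aligned}
C_t&=\lambda\sum_j\big(\sqrt{\pi_{t,j}}-\sqrt{\pi_{t-1,j}}\big)\big(\sqrt{\pi_{t,j}}+\sqrt{\pi_{t-1,j}}\big)z_j\\
&\le\lambda(1+\sqrt2)\sqrt{u_t}\,\Big(\sqrt{K_t^-}+\sqrt{K_{t-1}^+}\Big)\\
&\le K_t^-+K_{t-1}^++3\lambda^2u_t .
\end{aligned}
$$
By (7) and (8), $2a_tK_t^+\le5\lambda^2u_t$. The right-hand side of (11) is thus at most $(8\lambda^2-\lambda/2)u_t\le0$.

For $t=1$, we use $\operatorname{tr}D_1\le1$ and $U_0=0$. These give $C_1\le\lambda$ and, by (7), $2a_1K_1^+\le\frac52\lambda^2\le\lambda$. Summing (11) yields
$$\Psi_t\le F(0)+2\lambda+\frac1\rho\sum_{s=1}^t\alpha_sH_s .$$

**Removing the auxiliary variables.** Since $F$ is $1$-Lipschitz and $\|\mathcal PZ_t\|_\infty\le1$, we have $a_tf(W_t)\le a_tF(\ell_t)+\lambda$. Also,
$$\|M_t\|_*\le\big\|[M_t,\lambda D_t]\big\|_*=\langle M_t,\Delta_t\rangle+\lambda\langle D_t,Z_t\rangle\le\langle M_t,\Delta_t\rangle+\lambda .$$
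The lemma follows from $K_t^+\ge0$ and $4\lambda=1/5$. ∎

## B Proof of the Lower Bounds

**The datasets.** Let $\kappa=1$ for the first dataset and $\kappa=2$ for the second. For each *block* $j\in[r]$, introduce $2^\kappa$ classes $(j,\sigma)$ with $\sigma\in\{\pm1\}^\kappa$, and $\kappa$ features with basis vectors $e_{j,1},\dots,e_{j,\kappa}$.

For $j<r$, class $(j,\sigma)$ has the two points
$$\sum_{l=1}^\kappa\sigma_le_{j,l}\pm e_{j+1,1}.$$
Class $(r,\sigma)$ has the single point $\sum_l\sigma_le_{r,l}$. The bounds on $n,k,d$ and $\|h_i\|_2$ follow directly.

**Invariant classifiers.** The *flip* $(j,l)$ negates feature $(j,l)$ and changes the sign of $\sigma_l$ in the classes of block $j$. Every flip preserves the dataset, so the answer to a flip-invariant query is flip-invariant.

A pair $(W,b)$ is invariant under all flips exactly when
$$W[(j',\sigma),(j,l)]=\mathbf 1\{j'=j\}\,\sigma_l\,x_{j,l},\qquad b_{(j,\sigma)}=b_j\tag{12}$$
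for some $x_j\in\mathbb R^\kappa$ and $b_j\in\mathbb R$. The columns of such a $W$ are orthogonal, so $\|W\|=2^{\kappa/2}\max_{j,l}|x_{j,l}|$.

Write $\bar x_j=\sum_lx_{j,l}$. Every point of block $j$ has the same multiset of margins:

- Against the other classes of block $j$, they are $2\sum_{l\in E}x_{j,l}$ for nonempty $E\subseteq[\kappa]$.
- Against block $j+1$, if $j<r$, they are $\bar x_j\pm x_{j+1,1}$, with both signs equally frequent.
- Against every other block, they equal $\bar x_j$.

**Lemma 6 (One block per query).** Number the queries from $0$, and regard the output as query $T$. For $0\le t\le T$, query $t$ has the form (12), with $(x_j,b_j)$ constant over $j\in I_t=\{t+1,\dots,r-t\}$.

*Proof.* Call a pair *$t$-uniform* if it has the stated property. Equivalently, it is fixed by all flips and by all permutations of the blocks in $I_t$, acting on classes and features together. Since $I_t$ shrinks with $t$, a $t$-uniform pair is also $(t+1)$-uniform.

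If a relabeling fixes all previous answers, then it fixes the next query of a symmetric method. In particular, query $0$ is $0$-uniform. It therefore suffices to show that the gradient at a $t$-uniform query is $(t+1)$-uniform.

This gradient is flip-invariant, so it has the form (12). Its parameters are $2^{-\kappa}$ times the partial derivatives of $L$ in $x_j$ and $b_j$. By the list of margins above, a block $u<r$ contributes
$$\Phi\big(x_u,b_u,x_{u+1},b_{u+1};\ (b_w)_{w\ne u,u+1}\big)$$
to $L$, where $\Phi$ does not depend on $u$ and is symmetric in its last group of arguments. Block $r$ contributes a function of $x_r$, $b_r$ and $(b_w)_{w\ne r}$ that is symmetric in the last group.

Call $u$ *interior* if $u,u+1\in I_t$. All interior blocks evaluate $\Phi$ at the same arguments, up to the order of the last group. Take $j,j'\in I_{t+1}$, so that $j-1,j,j'-1,j'$ are all interior.

Only blocks $j-1$ and $j$ depend on $x_j$. Hence $\partial L/\partial x_j=\partial L/\partial x_{j'}$.

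Likewise, blocks $j-1,j$ contribute to $\partial L/\partial b_j$ what blocks $j'-1,j'$ contribute to $\partial L/\partial b_{j'}$. Each block outside both pairs contributes equally to the two derivatives, because $b_j=b_{j'}$ and both lie in its symmetric group of arguments.

The remaining contributions come from $\{j'-1,j'\}\setminus\{j-1,j\}$ for the first derivative, and from $\{j-1,j\}\setminus\{j'-1,j'\}$ for the second. These are equally many interior blocks. Each is differentiated in an argument of the last group whose value is $b_j=b_{j'}$, so these contributions also agree. ∎

*Proof of Theorem 3.* The set $I_T$ contains $2T+1=r/2$ pairs of consecutive blocks. By Lemma 6, the output satisfies $x_j=x_{j+1}$ on each such pair.

(i) Let $\kappa=1$. The choice $x_j=(r+1-j)/r$ has norm $\sqrt2$ and margin $1/r$, so $\gamma\ge1/(\sqrt2r)$.

Under $\widehat W$, each block with $x_j=x_{j+1}$ has four points of margin at most $x_j-|x_{j+1}|\le0$. This accounts for at least $2r$ of the $4r-2$ points.

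(ii) Let $\kappa=2$. The choice $x_{j,1}=1-j/(4r)$ and $x_{j,2}=1$ has norm $2$. Its three kinds of margins are at least $3/2$, $1+1/(4r)$ and $7/4$, respectively. Hence $\gamma\ge\frac12+\frac1{8r}$.

For $\widehat W$, any block with $x_j=x_{j+1}$ gives
$$\mu(\widehat W)\le x_{j,1}+x_{j,2}-|x_{j+1,1}|\le x_{j,2}\le\tfrac12\|\widehat W\| .$$

(iii) A point with non-positive margin has CE loss at least $\log2$, so part (i) gives $\mathcal L(\widehat W)\ge\frac12\log2$. A max-margin classifier scaled to norm $\rho$ has loss at most $ke^{-\rho\gamma}\le1/8$. Finally, $\frac12\log2-\frac18>\frac15$. ∎
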